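\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Frozen CMS models in complex time]{The differential equations of frozen
Calogero-Moser-Sutherland particle models in complex time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\subjclass[2020]{Primary 34M35; Secondary 30C15, 34A12, 82C22, 41A60}
\keywords{Calogero-Moser-Sutherland models, freezing limit, singular starting points,
complex time, heat flow of polynomials, discriminants.}

\begin{abstract}
The freezing limits of the Bessel processes of types $A_{N-1}$, $B_N$, and $D_N$ are governed by ODEs
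which are singular on the walls of a Weyl chamber. Voit and Woerner proved that these ODEs have a unique
solution for $t>0$ from each point of the closed chamber. We prove that these solutions extend holomorphically
and without collisions to a sector $|\arg t|<c/\sqrt N$. The constant $c>0$ depends neither on $N$ nor on the
starting point; in type B it depends on the parameter $\nu>0$. The order $N^{-1/2}$ is optimal in all
three cases. We also show that along each solution the discriminant is a polynomial in $t$ with
nonnegative coefficients.
\end{abstract}

\maketitle

\section{Introduction}

When the coupling constants of a Calogero-Moser-Sutherland model with $N$ particles tend to infinity, the
associated renormalized Bessel process freezes to the solution of an ordinary differential equation (ODE).
We recall these ODEs for the classical root systems, always with $N\ge2$. For $A_{N-1}$ one has
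\begin{equation}\label{ode-a}
\dot x_i=\sum_{j\ne i}\frac1{x_i-x_j}\qquad(i=1,\ldots,N)
\end{equation}
on the chamber $C_N^A=\{x_1\ge\ldots\ge x_N\}$. For $B_N$ one has
\begin{equation}\label{ode-b}
\dot x_i=\sum_{j\ne i}\Bigl(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Bigr)+\frac\nu{x_i}\qquad(i=1,\ldots,N)
\end{equation}
on $C_N^B=\{x_1\ge\ldots\ge x_N\ge0\}$, where $\nu>0$. For $D_N$ one omits the last term, i.e., $\nu=0$, and uses
$C_N^D=\{x_1\ge\ldots\ge x_{N-1}\ge|x_N|\}$. The singularities of these ODEs in $\mathbb C^N$ are the zeros of
the discriminants
$$\Delta^A(x)=\prod_{i<j}(x_i-x_j)^2,\qquad \Delta^D(x)=\prod_{i<j}(x_i^2-x_j^2)^2,\qquad
\Delta^B(x)=\Delta^D(x)\prod_ix_i^2 .$$
We write $W_N$ for the interior of $C_N$.

The main result of Voit and Woerner \cite[Theorems 2.8, 3.7, 4.6]{VW} is the following. In each of the three
cases and for each $x_0\in C_N$, there is a unique continuous $x:[0,\infty[\to C_N$ with $x(0)=x_0$ which for
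$t>0$ lies in $W_N$ and solves the ODE. Thus $\Delta(x(t))$, which they show to be a polynomial in $t$, has no
positive zero.

For real times this subject is now well understood. Unique solvability also follows from the
theory of convex gradient flows \cite{Br}. The Jacobi case is treated in \cite{AVW}, the connection with inverse
heat equations in \cite{V}, and stochastic equations with variable coefficients in \cite{Ma}. Further proofs that
these heat flows produce simple zeros for $t>0$ are in \cite{CSV} and \cite[Theorem 3.4]{CM}, and inequalities for
discriminants are in \cite{Gr,GSS}. Complex times appear in the study of limiting zero distributions under the heat
flow; see \cite{HHJK,HJK}. Here collisions do occur. They form a discrete set \cite{PKS}, but we know of no
earlier quantitative bound for their distance from the positive time axis which holds for all starting points.

In this paper we determine, up to constants, the largest sector to which the theorem of Voit and Woerner
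extends. For $0<\theta\le\pi$ let $\Sigma_\theta:=\{t\ne0:|\arg t|<\theta\}$. By a \emph{solution on $\Sigma_\theta$
with start in $x_0$} we mean a holomorphic solution $x:\Sigma_\theta\to\{\Delta\ne0\}$ of the ODE with $x(t)\in W_N$
for $t>0$ and $x(t)\to x_0$ for $t\to0$ in $\Sigma_\theta$. By \cite{VW} and the identity theorem there is at most
one. Let $\theta_N$ be the supremum of all $\theta$ for which such a solution exists for \emph{every} $x_0\in C_N$.
Theorems \ref{main-a}, \ref{main-b}, and \ref{main-d} state that for the types A, B, and D,
\begin{equation}\label{main}
\frac c{\sqrt N}\le\theta_N\le\frac C{\sqrt N}\qquad(N\ge2).
\end{equation}
The constants $c,C>0$ are absolute for A and D and depend only on $\nu$ for B. They are not explicit. As a
consequence, we obtain the optimal order of the radius of analyticity at real times
(Corollary \ref{radius}). We also prove that all coefficients of the polynomial $\Delta(x(t))$ are nonnegative, and
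we give explicit lower bounds of order $1/N$ for $\theta_N$.

The lower bound in \eqref{main} rests on a saddle point estimate without any assumption on the configuration of
the particles, and on a compactness argument. Several ingredients have classical origins. The saddle point
is the subordination point of Biane \cite{Bi}, and related integrals are analyzed in \cite{J,HJK}.
Lemma \ref{simple} is a version of an argument in \cite{CSV}. The identity behind Lemma \ref{pos-a} may be seen as the
Christoffel-Darboux identity of Heilmann and Lieb \cite{HL} for the matching polynomial of a weighted complete
graph. The examples for the upper bound are modelled on the closing gap of Br\'ezin and Hikami \cite{BH}.
The three root systems are treated in Sections 2, 3, and 4.

\section{The root system $A_{N-1}$}

In this section $c,C$ denote positive absolute constants which may change from line to line.
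For $x_0\in C_N^A$ put
$$P(z):=\prod_{i=1}^N(z-x_{0,i}),\qquad P_t:=e^{-t\partial_z^2/2}P\quad(t\in\mathbb C).$$
The recursion for the elementary symmetric polynomials in \cite[Section 2]{VW} says that
$P_t(z)=\prod_i(z-x_i(t))$ for $t\ge0$; see also \cite[Theorem 2.12]{V}. In particular, $P_t$ has $N$ simple real
zeros for $t>0$.

\begin{lemma}\label{crit-a}
A solution of \eqref{ode-a} on $\Sigma_\theta$ with start in $x_0$ exists if and only if $P_t$ has only simple
zeros for all $t\in\Sigma_\theta$.
\end{lemma}

\begin{proof}
For a solution, $P_t(z)=\prod_i(z-x_i(t))$ holds on $\Sigma_\theta$ by the identity theorem. Conversely, if all zeros are
simple, the $x_i(t)$ continue holomorphically to the simply connected set $\Sigma_\theta$, and \eqref{ode-a} persists. For
small $|t|$, $x_i(t)$ is close to some zero of $P$. As $\Sigma_\theta\cap\{|t|<\rho\}$ is connected, this zero is
$x_{0,i}$.
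\end{proof}

We begin with an algebraic result.

\begin{lemma}\label{pos-a}
For $\emptyset\ne S\subset\{1,\ldots,N\}$ let $v_S\in\mathbb R^N$ be the coefficient vector of
$P_S(z):=\prod_{i\notin S}(z-x_{0,i})$. Then
\begin{equation}\label{det-a}
\Delta^A(x(t))=\det\Bigl(\sum_{S\ne\emptyset}|S|!\;t^{|S|-1}v_Sv_S^T\Bigr).
\end{equation}
This polynomial has nonnegative coefficients, and $\theta_N^A\ge\pi/(N-1)$.
\end{lemma}

\begin{proof}
We write symmetric polynomials in $u,v$ in the variables $\phi=u+v$, $\tau=uv$, and put $T:=\partial_\tau$. As
$P(u)P(v)=\prod_i(\tau-\phi x_{0,i}+x_{0,i}^2)$,
$$T^j\bigl(P(u)P(v)\bigr)=j!\sum_{|S|=j}P_S(u)P_S(v).$$
For $j=1$ this is the Bezoutian of $P$ and $P'$. The determinant of its $N\times N$ coefficient matrix is the
discriminant of $P$. The operator
$$\mathcal L:=\tfrac12(\partial_u^2+\partial_v^2)=\partial_\phi^2+\phi\,\partial_\phi T+\tfrac12(\phi^2-2\tau)T^2$$
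satisfies $[\mathcal L,T]=T^2$. Hence $e^{t\mathcal L}Te^{-t\mathcal L}=\sum_{j\ge0}t^jT^{j+1}$, and
$$T\bigl(P_t(u)P_t(v)\bigr)=e^{-t\mathcal L}\sum_{S\ne\emptyset}|S|!\;t^{|S|-1}P_S(u)P_S(v).$$
On coefficient matrices, $e^{-t\mathcal L}$ is a congruence with a unitriangular matrix. This proves \eqref{det-a}.

The matrix in \eqref{det-a} has the form $K(t)=\sum_{j=0}^dt^jK_j$ with $d=N-1$ and real positive semidefinite
$K_j$. By the Cauchy-Binet formula, $\det K(t)$ has nonnegative coefficients. Now let $|\arg t|<\pi/d$ and
$K(t)f=0$. Then $\sum_jt^jf^*K_jf=0$, and $1,t,\ldots,t^d$ lie in an open half plane bounded by a line through $0$.
So $K_jf=0$ for all $j$. As $\det K(1)\ne0$, we get $f=0$. Lemma \ref{crit-a} completes the proof.
\end{proof}

\begin{example}
Let $N=3$ and $\sum_ix_{0,i}=0$, and let $e_2\le0$ and $e_3$ be the other elementary symmetric polynomials of $x_0$. Then
$\Delta^A(x(t))=4(3t-e_2)^3-27e_3^2$. The nonreal zeros are given by $3t=e_2+\rho e^{\pm2\pi i/3}$ with
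$\rho=(27e_3^2/4)^{1/3}\le|e_2|$, where equality holds for $x_0\in\partial C_3^A$. Hence $\theta_3^A=5\pi/6$.
\end{example}

To pass from $1/N$ to $1/\sqrt N$ we need analytic tools. Let $P$ be any monic polynomial of degree $M\ge1$ with
real zeros $\xi_1,\ldots,\xi_M$, and let $z\in\mathbb R$. Put
$$E(\omega):=P(\omega)e^{\omega^2/2-z\omega},\qquad q(\omega):=\sum_j|\omega-\xi_j|^{-2}.$$
With $y=\Im\omega$ we have
\begin{equation}\label{slope}
-\partial_y\ln|E(\omega)|=\Im\frac{E'(\omega)}{E(\omega)}=y\,(1-q(\omega)).
\end{equation}
For $\rho>0$ the zeros of $(\omega-z-i\rho)P(\omega)+P'(\omega)$ have a sum with imaginary part $\rho$. So one of
them lies in the upper half plane, and there $q<1$ by \eqref{slope}. Letting $\rho\to0$, we find a point
$$\omega_0=a+ib\quad\text{with}\quad b\ge0,\quad q(\omega_0)\le1,\quad E'(\omega_0)=0.$$
We fix such a point and put
$$d_j:=\omega_0-\xi_j,\quad\delta:=1-q(\omega_0),\quad\eta:=\sum_j\frac{a-\xi_j}{|d_j|^4},\quad
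\kappa:=\sum_j\frac1{|d_j|^4}.$$
Then $b\delta=0$ by \eqref{slope}. Let $\ell>0$ be the unique solution of
$\ell(b+\ell)(\delta+|\eta|\ell+\sqrt\kappa)=1$, and put
$$\beta:=b+\ell,\qquad r:=\frac1{\ell\beta}=\delta+|\eta|\ell+\sqrt\kappa,\qquad\lambda:=\frac\ell\beta\in\,]0,1].$$
It will turn out that $\ell$ is the width of the saddle, while $1/\beta$ and $r$ are the local scales of space and
time for the particles near $z$.

We next construct paths near $\omega_0$. Let $\epsilon:=1/200$ and $\gamma:=\epsilon/8$. Real numbers $h_+,h_-$ are
called \emph{admissible} if either $h_\pm=\pm\epsilon\ell\operatorname{sgn}\eta$, or
$|\eta|\le16\epsilon\ell\kappa$ and $|h_\pm|\le\epsilon\ell$. For such numbers let
$$\omega_\pm:=a+h_\pm+iy_\pm,\qquad y_\pm:=(b^2\pm\epsilon\ell\beta-h_\pm^2)^{1/2},$$
where $\omega_-$ is used only for $b\ge\ell$. For $b\ge\ell$ let $\Gamma$ be the path which runs vertically from $a+h_-$ to
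$\omega_-$, then straight to $\omega_+$, and then vertically upwards to infinity. Finally, let
$$X(\omega):=r\,|(\Im\omega)^2-b^2|.$$

\begin{lemma}\label{saddle}
\begin{enumerate}
\item $M^{-1/2}\le r\le3$, and $|d_j|^2\ge\ell\beta$ for all $j$.
\item The entire function $g(\zeta):=E(\omega_0+\ell\zeta)/E(\omega_0)$ has the form
$g(\zeta)=e^{\alpha\zeta^2/2+\alpha'\zeta^3}\Pi(\zeta)$ with
$$|\alpha|\le5,\quad\Re\alpha\ge0,\quad|\alpha'|\le2\lambda,\quad|\Pi(\zeta)-1|\le e^{C\lambda^2|\zeta|^4}-1.$$
\item $|\omega_\pm-\omega_0|\le\ell/4$, $\;y_+\ge c\beta$, and $\pm(1-q(\omega_\pm))\ge\epsilon r/4$.
\item If $b\ge\ell$, then $|E(\omega)|\le C|E(\omega_0)|e^{-\gamma X(\omega)}$ on $\Gamma$. For each $\lambda_0>0$, the
same bound holds on the line $\Re\omega=a+h_+$ whenever $\lambda\ge\lambda_0$, with $C$ depending on $\lambda_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By the Cauchy-Schwarz inequality, $\sqrt\kappa\ge(1-\delta)/\sqrt M$ and $|\eta|\le\sqrt\kappa$. Moreover,
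$\kappa\le q(\omega_0)^2\le1$ and $\ell^2\le\ell\beta\le\kappa^{-1/2}\le|d_j|^2$. These facts give (1).

(2) Let $\mathcal E(u):=(1+u)e^{-u+u^2/2-u^3/3}$, so that $|\mathcal E(u)-1|\le e^{C|u|^4}-1$ on $\mathbb C$. As
$E'(\omega_0)=0$, the factorization holds with
$$\Pi(\zeta)=\prod_j\mathcal E(\ell\zeta/d_j),\qquad\alpha=\ell^2\Bigl(1-\sum_jd_j^{-2}\Bigr),\qquad
\alpha'=\frac{\ell^3}3\sum_jd_j^{-3}.$$
From $d_j-\bar d_j=2ib$ we obtain
$$1-\sum_jd_j^{-2}=\delta+2b^2\kappa+2ib\eta,\qquad\Bigl|\sum_jd_j^{-3}\Bigr|\le|\eta|+3b\kappa.$$
Since each of $\delta,|\eta|\ell,\sqrt\kappa$ is at most $1/(\ell\beta)$, the bounds for $\alpha,\alpha'$ follow, and
so does $\kappa\ell^4\le\lambda^2$. The latter gives the bound for $\Pi$.

(3) We have $|y_\pm^2-b^2|\le2\epsilon\ell\beta$. So $|y_\pm-b|\le4\epsilon\ell$ for $b\ge\ell$, and
$|y_+-b|\le2\sqrt\epsilon\,\ell$ for $b<\ell$. Also $y_+^2\ge b^2+\epsilon\ell\beta/2$. This gives the first two claims.
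Now let $\rho:=\epsilon\ell\beta$. Then $|\omega_\pm-\xi_j|^2=|d_j|^2+m_j$ with $m_j:=2h_\pm(a-\xi_j)\pm\rho$, and
$|m_j|\le3\epsilon|d_j|^2$ by (1). Therefore
$$1-q(\omega_\pm)=\delta+2h_\pm\eta\pm\rho\kappa-\sum_j\frac{m_j^2}{|d_j|^4(|d_j|^2+m_j)}.$$
The last sum lies between $0$ and $16h_\pm^2\kappa+4\rho^2\sum_j|d_j|^{-6}\le20\epsilon\rho\kappa$. For both kinds of
admissible numbers, $\pm2h_\pm\eta\ge2\epsilon\ell|\eta|-64\epsilon\rho\kappa$. As $84\epsilon<1/2$, and as $\delta=0$
whenever $\omega_-$ is used,
$$\pm(1-q(\omega_\pm))\ge\frac\epsilon2\Bigl(\delta+\ell|\eta|+\frac\kappa r\Bigr)
\ge\frac\epsilon2\cdot\frac{(\delta+\ell|\eta|)^2+\kappa}r\ge\frac{\epsilon r}4 .$$

(4) On vertical lines, $q$ decreases with $|y|$. By (3) and \eqref{slope}, $\ln|E|$ as a function of $y^2$ thus has
slope at most $-\gamma r$ above $\omega_+$, and slope at least $\gamma r$ between the real axis and $\omega_-$. On the
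segment $[\omega_-,\omega_+]$, both $X$ and $|E/E(\omega_0)|$ are bounded by (2) and (3). This proves the first claim. For
$\lambda\ge\lambda_0$, both are also bounded on $[\bar\omega_+,\omega_+]$. As $|E(\bar\omega)|=|E(\omega)|$, the second claim
follows.
\end{proof}

The next lemma will show that certain limit functions have simple zeros.

\begin{lemma}\label{simple}
Let $v_0\in\mathbb R$, and let $\Phi(s,v)$ be holomorphic near $(0,v_0)$ with $\Phi(0,\cdot)\not\equiv0$. Assume that
$\Phi_s=a_2(v)\Phi_{vv}+a_1(v)\Phi_v+a_0(v)\Phi$ with holomorphic coefficients and $a_2(v_0)>0$. If for small $s>0$ all
zeros of $\Phi(s,\cdot)$ are real, then $v_0$ is not a multiple zero of $\Phi(0,\cdot)$.
\end{lemma}

\begin{proof}
Suppose that $\Phi(0,v)=(v-v_0)^m+\ldots$ with $m\ge2$. By the differential equation, the Taylor series of $\Phi$ contains no
term $s^j(v-v_0)^k$ with $2j+k<m$, and for $s\downarrow0$, locally uniformly,
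$$s^{-m/2}\Phi(s,v_0+\sqrt s\,v)\to e^{a_2(v_0)\partial_v^2}v^m=v^m+a_2(v_0)m(m-1)v^{m-2}+\ldots.$$
The squares of the zeros of this polynomial have a negative sum. So it has a nonreal zero, which contradicts Hurwitz's
theorem.
\end{proof}

The upper bounds for all three root systems come from the following fact.

\begin{lemma}\label{sharp}
Let $\nu>0$ and $f_{n,\nu}(\sigma):=\int_0^\infty(Y+n)^nY^{\nu-1}e^{-\sigma Y}dY$ for $\Re\sigma>0$. For large $n$,
$f_{n,\nu}$ has a zero $\sigma_n=1+O(n^{-1/2})$.
\end{lemma}

\begin{proof}
We substitute $Y=\sqrt n\,\xi$ and note that
$$(1+\xi/\sqrt n)^ne^{-\sqrt n\xi}=\exp\Bigl(-\int_0^\xi\frac{u\,du}{1+u/\sqrt n}\Bigr)$$
decreases to $e^{-\xi^2/2}$ for $n\to\infty$. By dominated convergence, locally uniformly for $s\in\mathbb C$,
$$n^{-n-\nu/2}f_{n,\nu}(1+s/\sqrt n)\to f(s):=\int_0^\infty\xi^{\nu-1}e^{-\xi^2/2-s\xi}\,d\xi .$$
The entire function $f$ has order at most $2$, and $f(s)\sim\Gamma(\nu)s^{-\nu}$ for $s\to+\infty$. It is thus not the
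exponential of a polynomial, and it has a zero by Hadamard's theorem. Now apply Hurwitz's theorem.
\end{proof}

\begin{theorem}\label{main-a}
There are absolute constants $c,C>0$ such that for all $N\ge2$ and $x_0\in C_N^A$, the ODE \eqref{ode-a} has a unique
solution on $\Sigma_{c/\sqrt N}$ with start in $x_0$, and such that $\theta_N^A\le C/\sqrt N$.
\end{theorem}

\begin{proof}
For $\Re\sigma>0$ and $w\in\mathbb C$, a Gaussian integration gives
\begin{equation}\label{F-a}
F(\sigma,w):=\sqrt{2\pi/\sigma}\;e^{-w^2/(2\sigma)}P_{1/\sigma}(w/\sigma)
=\frac1i\int P(\omega)e^{\sigma\omega^2/2-w\omega}\,d\omega .
\end{equation}
Here we integrate upwards along any vertical line, or along $\Gamma$ together with its mirror image in $\mathbb R$.

For the upper bound write $N=2n+k$ with $k\in\{0,1\}$, and take $P(z)=z^k(z^2-2n)^n$. Integration along $i\mathbb R$ shows that
$\partial_w^kF(\sigma,0)$ is a constant multiple of $f_{n,k+1/2}(\sigma)$. By parity, $P_t$ has a multiple zero at $0$
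for $t=1/\sigma_n$. So $\theta_N^A\le C/\sqrt N$ for large $N$, and then for all $N$ as $\theta_N^A\le\pi$.
We prove the lower bound in four steps.

\emph{Step 1: Reduction.} It suffices to find $c\in\,]0,1[$ with the following property.
\begin{itemize}
\item[$(*)$] For all $N$, all $x_0$, and each zero $z$ of $P_1$, there is a holomorphic function $w(\sigma)$ on
$\{|\sigma-1|<c/\sqrt N\}$ with $w(1)=z$ such that $w(\sigma)$ is a simple zero of $F(\sigma,\cdot)$.
\end{itemize}
Indeed, two such functions which agree at one point agree near it, and hence everywhere. As $P_1$ has $N$ distinct zeros,
so has $P_{1/\sigma}$ for $|\sigma-1|<c/\sqrt N$. This covers all $t=1/\sigma$ with $|t|=1$ and $|\arg t|<c/\sqrt N$.
Other values of $|t|$ are reduced to these by replacing $x_0$ by $x_0/\sqrt{|t|}$. Lemma \ref{crit-a} then gives the theorem.

\emph{Step 2: Rescaling.} Assume that for each $n\ge2$, $(*)$ fails with $c=1/n$ for some $N$, $P$, and $z$. We apply
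Lemma \ref{saddle} to these data, with $h_\pm=\pm\epsilon\ell\operatorname{sgn}\eta$, and mostly suppress the index $n$. For
$|s|<\gamma/2$ and $v\in\mathbb C$ let
\begin{equation}\label{Phi}
\Phi_n(s,v):=\frac{e^{rs|\omega_0|^2/2+av/\beta}}{\ell\,|E(\omega_0)|}\;F\bigl(1+rs,\;z+ars+v/\beta\bigr).
\end{equation}
Then $\Phi_n(0,0)=0$, and for real $s$ all zeros of $\Phi_n(s,\cdot)$ are real. The substitution
$\omega=\omega_0+\ell\zeta$ in \eqref{F-a} yields
\begin{equation}\label{Phi-int}
\Phi_n(s,v)=\frac\chi i\int g(\zeta)\,e^{sQ-vZ}\,d\zeta
\end{equation}
with $\chi:=E(\omega_0)/|E(\omega_0)|$ and
$$Z:=\frac{\omega-a}\beta=i(1-\lambda)+\lambda\zeta,\qquad
Q:=\frac r2\bigl((\omega-a)^2+b^2\bigr)=i(1-\lambda)\zeta+\frac\lambda2\zeta^2.$$
On the paths in Lemma \ref{saddle}(4) we have $|\Re\omega-a|\le\ell$. With $(|y|-b)^2\le|y^2-b^2|$ this gives $|Q|\le X+1$
and $|Z|\le1+\sqrt X$. Hence, for $v$ in a compact set,
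\begin{equation}\label{dom}
|g(\zeta)e^{sQ-vZ}|\le\text{const}\cdot e^{-\gamma X/4}.
\end{equation}
Moreover, $X\ge|\Im\zeta|/2$ on $\Gamma$. For $\lambda\ge\lambda_0$, $X$ grows quadratically in $\Im\zeta$ on the vertical line,
uniformly in $n$.

\emph{Step 3: Passage to the limit.} By Lemma \ref{saddle}(2) and Montel's theorem we may pass to a subsequence along which
$\lambda,\chi,\alpha,h_\pm/\ell$ converge, and $g$ converges locally uniformly. We claim that $\Phi_n$ converges locally
uniformly to a function $\Phi$ for which $\Phi(0,\cdot)$ is nonzero and has only simple zeros.

First assume that $\lambda$ has a positive limit. We integrate along $\Re\omega=a+h_+$. By \eqref{dom}, the limit $\Phi$ exists
and is given by \eqref{Phi-int} with the limiting data. The limit of $g$ is entire with $g(0)=1$. So
$\Phi(0,\cdot)\not\equiv0$ by the injectivity of the Fourier transform. As $2\lambda Q=Z^2+(1-\lambda)^2$, we have
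$$2\lambda\Phi_s=\Phi_{vv}+(1-\lambda)^2\Phi .$$
By Hurwitz's theorem, $\Phi(s,\cdot)$ has only real zeros for small real $s$. The claim now follows from Lemma \ref{simple}.

Now assume that $\lambda\to0$. We use $\Gamma$ and its mirror image. If $I_n(s,v)$ is the contribution of $\Gamma$, then
$\Phi_n(s,v)=I_n(s,v)+\overline{I_n(\bar s,\bar v)}$. In the variable $\zeta$, $\Gamma$ tends to a path $\Gamma_\infty$ from
$-i\infty$ to $i\infty$ in the strip $|\Re\zeta|\le\epsilon$, which consists of two vertical rays and a segment. By
Lemma \ref{saddle}(2) and \eqref{dom},
$$I_n(s,v)\to\chi e^{-iv}I(s),\qquad I(s):=\frac1i\int_{\Gamma_\infty}e^{\alpha\zeta^2/2+is\zeta}\,d\zeta,$$
where the integral converges absolutely. Since $\Re\alpha\ge0$, dominated convergence and Cauchy's theorem give
$$I(0)=\lim_{\rho\downarrow0}\frac1i\int_{\Gamma_\infty}e^{(\alpha+\rho)\zeta^2/2}\,d\zeta
=\lim_{\rho\downarrow0}\sqrt{\frac{2\pi}{\alpha+\rho}}\ne0 .$$
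So $\Phi(0,v)=\chi I(0)e^{-iv}+\overline{\chi I(0)}e^{iv}$, and the claim holds again.

\emph{Step 4: Conclusion.} By Step 3, $0$ is a simple zero of $\Phi(0,\cdot)$. Choose $\rho>0$ such that there is no other zero
with $|v|\le\rho$. There is $s_1>0$ with $|\Phi_n(s,v)-\Phi(0,v)|<|\Phi(0,v)|$ for $|v|=\rho$, $|s|<s_1$, and all large $n$
in the subsequence. By Rouch\'e's theorem, $\Phi_n(s,\cdot)$ has exactly one zero in $|v|<\rho$. It is simple, depends
holomorphically on $s$, and equals $0$ for $s=0$. By \eqref{Phi} we obtain a function $w(\sigma)$ as in $(*)$ on
$\{|\sigma-1|<s_1r\}$. As $r\ge N^{-1/2}$, this is a contradiction for large $n$.
\end{proof}

\section{The root system $B_N$}

In this section constants may depend on $\nu$. With a view to Section 4 we allow $\nu=0$ in the lemmas, where this refers to
type D. For a starting point $x_0$ put
$$u_i:=x_{0,i}^2/2,\qquad p(u):=\prod_{i=1}^N(u-u_i),\qquad L_\nu:=u\partial_u^2+\nu\partial_u,\qquad p_t:=e^{-tL_\nu}p.$$
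The recursions in \cite[Sections 3 and 4]{VW} say that $p_t(u)=\prod_i(u-x_i(t)^2/2)$ for $t\ge0$. So for $t>0$, $p_t$ has
$N$ simple zeros in $[0,\infty[$. Let $\nu>0$. Taking holomorphic square roots in the proof of Lemma \ref{crit-a}, we see that
\eqref{ode-b} has a solution on $\Sigma_\theta$ with start in $x_0$ if and only if
\begin{equation}\label{crit-b}
p_t\text{ has only simple zeros and }p_t(0)\ne0\qquad\text{for all }t\in\Sigma_\theta.
\end{equation}

\begin{lemma}\label{pos-b}
Let $\nu\ge0$. The discriminant of $p_t$ and $(-1)^Np_t(0)$ are polynomials in $t$ with nonnegative coefficients. The first one
has no zeros in $\Sigma_{\pi/(2N-2)}$. For $\nu>0$ the same holds for the second one.
\end{lemma}

\begin{proof}
With the elementary symmetric polynomials $e_j$ we have
$$(-1)^Np_t(0)=\sum_{j=0}^N\nu(\nu+1)\cdots(\nu+j-1)\,e_{N-j}(u_1,\ldots,u_N)\,t^j.$$
As $N\le2N-2$, this settles the second polynomial.

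For the discriminant we use the notation of Lemma \ref{pos-a}. Let $R:=-\partial_\phi$, and let $\mathcal L_\nu$ be the sum of
the operators $L_\nu$ in $u$ and in $v$. Then
$$\mathcal L_\nu=\phi\,(R^2+\tau T^2+\nu T)-(4\tau T+2\nu)R.$$
The operator $\Lambda:=\tau T^2+(\nu+1)T$ commutes with $R$, and
$$\mathcal L_{\nu+1}T-T\mathcal L_\nu=2RT,\qquad[\mathcal L_{\nu+1},R]=R^2+\Lambda,\qquad[\mathcal L_{\nu+1},\Lambda]=4R\Lambda.$$
By induction, $e^{t\mathcal L_{\nu+1}}Te^{-t\mathcal L_\nu}=\sum_jt^jH_jT$, where $H_j$ is a nonnegative combination of the
operators $R^{j-2l}\Lambda^l$. Each $\Lambda^l$ is a nonnegative combination of the $\tau^kT^{k+l}$, and
$$\tau^kR^mT^l\bigl(p(u)p(v)\bigr)=m!\,l!\sum_{|S|=m+l}e_m\bigl((u_i)_{i\in S}\bigr)\;u^kp_S(u)\;v^kp_S(v).$$
So the coefficient matrix $K_j$ of $H_jT(p(u)p(v))$ is positive semidefinite. As each of $R,T,\Lambda$ lowers the degree in $u$,
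we have $K_j=0$ for $j>2N-2$. As in Lemma \ref{pos-a}, the discriminant of $p_t$ equals $\det\sum_jt^jK_j$, and the last
paragraph of that proof applies with $d=2N-2$.
\end{proof}

We next need substitutes for \eqref{F-a}. Let $P(\omega):=\prod_i(\omega^2-x_{0,i}^2)=2^Np(\omega^2/2)$. For $\Re\sigma>0$ put
\begin{equation}\label{G}
G(\sigma,U):=2^N\sigma^{-\nu}e^{-U/\sigma}p_{1/\sigma}(U/\sigma^2)=2^Np(\partial_\sigma)\bigl(\sigma^{-\nu}e^{-U/\sigma}\bigr).
\end{equation}
The second equality follows by comparing powers of $\mu$ in the generating function
$e^{-tL_\nu}e^{\mu u}=(1+t\mu)^{-\nu}e^{\mu u/(1+t\mu)}$. It implies that $G_\sigma=UG_{UU}+\nu G_U$. With the modified Bessel
function $K_{\nu-1}$ let
$$\mathcal J(u):=\sum_{m\ge0}\frac{(-u)^m}{m!\,\Gamma(m+\nu)},\qquad\mathcal K(u):=\sqrt{2u/\pi}\;e^uK_{\nu-1}(u).$$
We use the following standard facts; see \cite[Chapter 10]{NIST}. First, $|\mathcal J(u)|\le Ce^{C\sqrt{|u|}}$. All zeros of
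$\mathcal J$ are simple, as $L_\nu\mathcal J=-\mathcal J$ and $\mathcal J'(0)<0$. Moreover, for $|\arg u|\le3\pi/4$,
\begin{equation}\label{K}
|\mathcal K(u)|\le C(1+|u|^{-\nu-1}),\qquad\mathcal K(u)\to1\quad(u\to\infty).
\end{equation}

\begin{lemma}\label{integrals}
Let $\nu\ge0$ and $\Re\sigma>0$. For $U\in\mathbb C$,
\begin{equation}\label{int-J}
G(\sigma,U)=2^{1-\nu}\int_0^\infty P(iy)e^{-\sigma y^2/2}y^{2\nu-1}\mathcal J(Uy^2/2)\,dy+\mathbf 1_{\{\nu=0\}}P(0).
\end{equation}
For $w\ne0$ with $|\arg w|<\pi/4$, and along any vertical line in $\{\Re\omega>0\}$,
\begin{equation}\label{int-K}
\sqrt{2\pi}\,w^{\nu-1/2}G(\sigma,w^2/2)=\frac1i\int P(\omega)e^{\sigma\omega^2/2-w\omega}\,\omega^{\nu-1/2}\mathcal K(w\omega)\,d\omega.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{G} it suffices to treat $P=1$ and $G=\sigma^{-\nu}e^{-U/\sigma}$. Then \eqref{int-J} follows by termwise
integration. For $\nu>0$ and $w>0$ we may move the line in \eqref{int-K} to $i\mathbb R$. The identity
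$$e^{i\pi\nu/2}K_{\nu-1}(iy)+e^{-i\pi\nu/2}K_{\nu-1}(-iy)=\pi J_{\nu-1}(y)=\pi(y/2)^{\nu-1}\mathcal J(y^2/4)\qquad(y>0)$$
then turns \eqref{int-K} into \eqref{int-J}. The remaining cases follow by continuity in $\nu$ and analytic continuation in $w$.
\end{proof}

We apply Lemma \ref{saddle} to the even polynomial $P$, with $M=2N$. The symmetry gives additional information.

\begin{lemma}\label{even}
Let $z\ge0$, and let $\beta_*$ be the number $\beta$ which belongs to $z=0$. Then $a\ge0$, with $a=0$ for $z=0$. Moreover:
\begin{enumerate}
\item $|\eta|\le8a\kappa$;
\item $z\le a\ell^{-2}(3+2a^2/\ell^2)$;
\item $z\ge ca/\ell^2$ whenever $|\omega_0|\ge\ell$;
\item $\beta_*\le C(a+\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi_i:=|x_{0,i}|$ for $i\le N$. Then $E'/E=\omega\psi(\omega)-z$, where
$$\psi(\omega):=1+\sum_{i=1}^N\frac2{\omega^2-\xi_i^2};\qquad\text{moreover}\qquad
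q(\omega)=\sum_{i=1}^N\frac{2(|\omega|^2+\xi_i^2)}{|\omega^2-\xi_i^2|^2}.$$
Taking real parts in $\omega_0\psi(\omega_0)=z$, we obtain
\begin{equation}\label{za}
z=a(\delta+\mu)\qquad\text{with}\qquad\mu:=4|\omega_0|^2\sum_{i=1}^N|\omega_0^2-\xi_i^2|^{-2}.
\end{equation}
As $\mu>0$ for $a\ne0$, the statements on the sign of $a$ follow.

(1) Put $D_\pm:=|\omega_0\pm\xi_i|$. Then $D_+\ge\max(D_-,\xi_i)$ and $D_+^2-D_-^2=4a\xi_i$. The zeros $\pm\xi_i$ contribute
$$a(D_+^{-4}+D_-^{-4})-\frac{4a\xi_i^2(D_+^2+D_-^2)}{D_+^4D_-^4}$$
to $\eta$, and the fraction lies in $[0,8aD_-^{-4}]$.

(2) This follows from \eqref{za}, $\mu\le2(a^2+b^2)\kappa$, and $\delta,\sqrt\kappa\le1/(\ell\beta)$.

(3) We may assume $a>0$. We have $|\omega_+-\omega_0|\le\ell/4$, while $|\omega_0|\ge\ell$ and $|\omega_0\pm\xi_i|\ge\ell$. This
implies $|\omega_+|\,|\psi(\omega_+)-\psi(\omega_0)|\le\ell\mu$. Hence
$$|(E'/E)(\omega_+)|\le\ell\mu+|\omega_+-\omega_0|\,|\psi(\omega_0)|\le2\ell z/a.$$
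On the other hand, $\Im(E'/E)(\omega_+)\ge c\beta r=c/\ell$ by \eqref{slope} and Lemma \ref{saddle}(3).

(4) We mark all quantities for $z=0$ by a star. Let $y:=|\omega_+|\le a+2\beta$. As $q(i|\omega|)\le q(\omega)$,
Lemma \ref{saddle}(3) gives $1-q(iy)\ge\epsilon/(4\beta^2)$. Since $b_*=0$ or $q(ib_*)=1$, it follows that $b_*\le y$. As $q(iy)$ is
convex in $y^2$, we also get
$$\epsilon/(4\beta^2)\le\delta_*+(y^2-b_*^2)\kappa_*\le\ell_*^{-2}+y^2\ell_*^{-4}.$$
So $\ell_*\le y$ or $\ell_*^2\le8\beta^2/\epsilon$.
\end{proof}

\begin{lemma}\label{key-b}
For each $\nu\ge0$ there is $c>0$ such that for all $N\ge2$, all $x_0$, and all $t\in\Sigma_{c/\sqrt N}$, the zeros of $p_t$ are
simple. For $\nu>0$ they are also different from $0$.
\end{lemma}

\begin{proof}
We follow the proof of Theorem \ref{main-a}. By Step 1 there, it suffices for the first claim to continue each zero $z^2/2$ of
$G(1,\cdot)$, $z\ge0$, as a simple zero of $G(\sigma,\cdot)$ to $\{|\sigma-1|<c/\sqrt N\}$. Take a sequence of counterexamples with
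$c=1/n$. After passing to a subsequence, $z\beta_*$ either tends to $\infty$ or converges.

\emph{Case 1: $z\beta_*\to\infty$.} We use the saddle point for $z$, and Lemma \ref{even}. By (4), $z(a+\beta)\to\infty$. By (2)
this forces $|\omega_0|/\ell\to\infty$. Then (3) gives $z\ge car$ and $(z\beta)^2\ge cza$. Consequently,
$$z\beta\to\infty\qquad\text{and}\qquad z|\omega_0|\to\infty.$$
So there is $s_0\in\,]0,\gamma/2[$ such that $w:=z+ars+v/\beta$ satisfies $|w-z|\le z/2$ for $|s|<s_0$ and $|v|<z\beta/4$. These
$v$-discs exhaust $\mathbb C$.

If $a\ge2\epsilon\ell$, we take $h_\pm=\pm\epsilon\ell\operatorname{sgn}\eta$. Otherwise we take $h_\pm=\epsilon\ell$, which is admissible by
(1). In both cases the paths of Lemma \ref{saddle}(4) lie in $\{\Re\omega\ge\epsilon\ell\}$, so they may be used in \eqref{int-K}.
Define $\Phi_n$ by \eqref{Phi}, where $F$ now denotes the left side of \eqref{int-K} divided by $|\omega_0|^{\nu-1/2}$. Then
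\eqref{Phi-int} holds with another unimodular constant $\chi$ and with the additional factor
$$(\omega/\omega_0)^{\nu-1/2}\,\mathcal K(w\omega)$$
in the integrand. By \eqref{K}, this factor tends to $1$ uniformly for bounded $\zeta$. On our paths,
$|\omega/\omega_0|\le1+|\zeta|$ and $|\omega_0/\omega|\le1+|\zeta|/\epsilon$ for large $n$. So by \eqref{K} the factor is bounded by
$C(1+|\zeta|)^{2\nu+2}$, and \eqref{dom} still gives dominated convergence. The integrand in \eqref{int-K} has the same symmetry under
complex conjugation as that in \eqref{F-a}, and for real $s$ the zeros of $\Phi_n(s,\cdot)$ are real. Hence Steps 3 and 4 apply
without change. They yield a simple zero $w(\sigma)\ne0$ of $F(\sigma,\cdot)$, and thus a simple zero $w(\sigma)^2/2$ of $G(\sigma,\cdot)$,
for $|\sigma-1|<s_1r$. As $r\ge(2N)^{-1/2}$, this is a contradiction.

\emph{Case 2: $z\beta_*$ converges.} Here we use the saddle point for $0$ instead of $z$, and we omit the stars. Then $a=\eta=0$, and
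$h_\pm=0$ is admissible. As $P(iy)$ has constant sign, Lemma \ref{saddle}(4) gives
\begin{equation}\label{axis}
0\le E(iy)/E(ib)\le Ce^{-\gamma r|y^2-b^2|}\qquad(y\ge0).
\end{equation}
For $|s|<\gamma/2$ and $v\in\mathbb C$ put
$$\Phi_n(s,v):=\frac{e^{rsb^2/2}\,G(1+rs,v/\beta^2)}{2^{1-\nu}\ell\beta^{2\nu-1}E(ib)}.$$
By \eqref{int-J},
$$\Phi_n(s,v)=\int_0^\infty\frac{E(iy)}{E(ib)}\,e^{-rs(y^2-b^2)/2}\Bigl(\frac y\beta\Bigr)^{2\nu-1}
\mathcal J\Bigl(\frac{vy^2}{2\beta^2}\Bigr)\frac{dy}\ell+\mathbf 1_{\{\nu=0\}}\frac{e^{rsb^2/2}E(0)}{2\lambda E(ib)}.$$
The integrand is integrable at $0$ also for $\nu=0$, as then $\mathcal J(0)=0$. We pass to a subsequence along which $\lambda,\alpha,g$
converge.

Assume first that $\lambda\to0$. By \eqref{axis} and $rb^2=(1-\lambda)^2/\lambda$, the last term and the integral over $[0,b/2]$ are
$O(\lambda^{-1}e^{-c/\lambda})$. In the remaining integral we put $y=b+\ell\xi$. By dominated convergence, locally uniformly,
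$$\Phi_n(s,v)\to\Phi(s,v):=\mathcal J(v/2)\int_{\mathbb R}e^{-\alpha\xi^2/2-s\xi}\,d\xi .$$
As $\alpha$ is real, $\Phi(0,\cdot)$ is a positive multiple of $\mathcal J(v/2)$ and has only simple zeros.

Now let $\lambda$ have a positive limit. By \eqref{axis} we may pass to the limit under the integral in the variable $y/\beta$. The
limit $\Phi$ satisfies $\Phi_v(0,0)<0$, because $\mathcal J'(0)<0$ and the limit of $g$ is nonnegative and not identically zero on the
range of integration. The equation for $G$ gives
$$\lambda\Phi_s=v\Phi_{vv}+\nu\Phi_v+\tfrac12(1-\lambda)^2\Phi.$$
By Hurwitz's theorem, all zeros of $\Phi(s,\cdot)$ lie in $[0,\infty[$ for small real $s$. The positive zeros of $\Phi(0,\cdot)$ are
simple by Lemma \ref{simple}. Suppose that $0$ is a zero of order $m\ge2$. Then the Taylor series of $\Phi$ has no term $s^jv^k$ with
$j+k<m$, and for $s\downarrow0$, $s^{-m}\Phi(s,sv)$ tends to a nonzero multiple of
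$$e^{L_\nu/\lambda}v^m=v^m+\lambda^{-1}m(m-1+\nu)v^{m-1}+\ldots.$$
The zeros of this polynomial have a negative sum, which contradicts Hurwitz's theorem. So again all zeros of $\Phi(0,\cdot)$ are simple.

In both situations we apply Step 4 at the zero $\lim z^2\beta^2/2$ of $\Phi(0,\cdot)$ and obtain a contradiction. This proves the first
claim.

Finally, let $\nu>0$. If the second claim fails, then by scaling there is a sequence of data with $G(\sigma_n,0)=0$ and
$\sqrt N\,|\sigma_n-1|\to0$. The functions $\Phi_n$ of Case 2 do not depend on $z$, and they satisfy $\Phi_n(s_n,0)=0$ with $s_n\to0$.
But $\mathcal J(0)>0$ implies $\Phi(0,0)>0$ for both kinds of limits, a contradiction.
\end{proof}

\begin{theorem}\label{main-b}
Let $\nu>0$. There are $c,C>0$, depending only on $\nu$, such that for all $N\ge2$ and $x_0\in C_N^B$, the ODE \eqref{ode-b} has a unique
solution $x$ on $\Sigma_{c/\sqrt N}$ with start in $x_0$, and such that $\theta_N^B\le C/\sqrt N$. Moreover, $\theta_N^B\ge\pi/(2N-2)$, and
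the polynomial $\Delta^B(x(t))$ has nonnegative coefficients.
\end{theorem}

\begin{proof}
All claims except the upper bound follow from \eqref{crit-b} and Lemmas \ref{pos-b} and \ref{key-b}. For $p(u)=(u-N)^N$, \eqref{int-J} shows
that $G(\sigma,0)=(-2)^Nf_{N,\nu}(\sigma)/\Gamma(\nu)$. By Lemma \ref{sharp}, for large $N$ we thus have $p_t(0)=0$ for some
$t=1+O(N^{-1/2})$. With \eqref{crit-b} this gives the upper bound.
\end{proof}

\section{The root system $D_N$}

We keep the notation of Section 3 with $\nu=0$.

\begin{theorem}\label{main-d}
There are absolute constants $c,C>0$ such that for all $N\ge2$ and $x_0\in C_N^D$, the ODE of type D has a unique solution $x$ on
$\Sigma_{c/\sqrt N}$ with start in $x_0$, and such that $\theta_N^D\le C/\sqrt N$. Moreover, $\theta_N^D\ge\pi/(2N-2)$, and the polynomial
$\Delta^D(x(t))$ has nonnegative coefficients.
\end{theorem}

\begin{proof}
We first show that a solution on $\Sigma_\theta$ exists if and only if $p_t$ has only simple zeros there. Necessity follows as in
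Lemma \ref{crit-a}. For the converse note that $p_t(0)=p(0)$ for all $t$. If $x_{0,N}\ne0$, no zero of $p_t$ vanishes. If $x_{0,N}=0$, then
$x_N\equiv0$, and the other zeros do not vanish, as all zeros are simple. In both cases we can take holomorphic square roots and argue as in
Lemma \ref{crit-a}.

Lemmas \ref{pos-b} and \ref{key-b} now give all claims except the upper bound. For this bound take $p(u)=u(u-n)^n$ with $n=N-1$. As
$L_0(uf)=uL_2f$, we have $p_t(u)=u\,e^{-tL_2}(u-n)^n$. By the proof of Theorem \ref{main-b} with $\nu=2$, for large $N$ this polynomial has a
multiple zero at $0$ for some $t=1+O(N^{-1/2})$.
\end{proof}

We close with a consequence for the real solutions of \cite{VW}.

\begin{corollary}\label{radius}
Consider type A, type D, or type B with fixed $\nu>0$. There are $c,C>0$ with the following properties. For all $N\ge2$, $x_0\in C_N$, and
$t_0>0$, the Taylor series of $x$ at $t_0$ has radius of convergence at least $ct_0/\sqrt N$. For all large $N$ and all $t_0>0$ there is
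$x_0\in\partial C_N$ for which this radius is at most $Ct_0/\sqrt N$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{main}. For the second one we may assume $t_0=1$ by scaling. We use the examples for the upper bounds above,
with their collision times $t_*=1+O(N^{-1/2})$. Suppose that $x$ is holomorphic on a disc around $1$ which contains $t_*$. Let
$S:=\{i:x_i(t_*)=0\}$ and $m:=|S|$. By the identity theorem, $m\ge2$ for the types A and D, and $m\ge1$ for type B. The derivative of
$\sum_{i\in S}x_i(t)^2$ vanishes at $t_*$. On the other hand, the ODE holds in a punctured neighbourhood of $t_*$. It shows that this derivative
tends to $m(m-1)$ for type A, and to $2m(m-1+\nu)$ for the types B and D. These numbers are positive, a contradiction.
\end{proof}

\end{document}
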